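# Blind Profiling of Masked Circuits with Wire-by-Wire Leakage: Relative Information Bounds at Every Masking Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known convergence rates for profiled side-channel attacks control the additive gap between the Mutual Information (MI) and the Perceived Information (PI). Since masking makes the MI exponentially small, they suggest that profiling costs as many traces as attacking. Masure *et al.* (TCHES 2023) drew this conclusion and asked whether profiling can also be computationally hard.

We address both points for circuits with $s$ wires and two-input Boolean gates, whose wires leak one after the other through independent, unknown channels. We assume that each channel separates its two inputs by a statistical distance of at least $\gamma$. We also assume that no leakage value, and no possible assignment of four wires, is rare. The last condition holds uniformly for 4-probing secure ISW circuits.

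Under these assumptions, a polynomial-time algorithm that sees only $\widetilde{\mathcal O}(s^2/(\varepsilon\gamma^8))$ unlabeled traces recovers an equivalent netlist, up to complementing wires. It needs neither the masks, the key nor the design. Its model satisfies $\mathsf{PI}\ge(1-\varepsilon)\mathsf{MI}$ and determines the MI within a factor $1\pm\sqrt\varepsilon$, however small the MI is. This holds for every target that is invariant under the circuit's one- and two-wire symmetries. The dependence on $\gamma$ and $\varepsilon$ is optimal. By contrast, if some wires do not leak, profiling can be as hard as Learning Parity with Noise.

**Keywords:** Profiled Attacks · Masking · Perceived Information · Reverse Engineering

## 1 Introduction

The worst-case side-channel security of an implementation is commonly measured by the MI between a sensitive variable and a trace, whose inverse governs the data complexity of attacks [DFS15, dCGRP19]. Evaluators only have an estimated leakage model, which extracts a smaller amount of information, the PI [RSV+11]. Leakage certification aims to control the difference [DSV14, BHM+19].

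Masure, Cassiers, Hendrickx and Standaert made this control quantitative [MCHS23]. When a suitable parametric class contains the true distribution, the difference decays as $\widetilde{\mathcal O}(1/N)$ with $N$ profiling traces. Such a bound is informative only once $N$ exceeds $1/\mathsf{MI}$, and they infer that profiling and attacking have comparable data complexities. They also observe that security could rest on the difficulty of profiling only if model estimation were computationally hard, which they leave open.

Two questions follow:

1. Must the number of profiling traces grow with the security level?
2. Does hiding the masks, the design and the leakage function make model estimation hard?

Experiments suggest positive answers, since profiling without the masks degrades quickly with the number of shares [BS20, MCLS23]. We prove that both answers are negative when every wire of a circuit without rare local events leaks on its own, through a noisy channel. This is a bit-level form of the independent leakage model used in masking proofs [PR13, DDF14].

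Regarding the first question, we show that local errors in a leakage model cause only *relative* errors in information (Theorem 1). An inverse-polynomial accuracy on each wire therefore captures almost all of an exponentially small MI.

Regarding the second question, we prove that circuits are *rigid* (Theorem 2). Their moments of order at most four determine them, even after each wire has been rescaled by an unknown factor. The gates of a masked implementation thus reveal its netlist and calibrate its leakage.

Together, these give our main result (Theorem 3): blind profiling is a fourth-order problem at every masking order. Theorem 4 shows that order four is necessary. Theorem 5 shows that the hardness envisaged in [MCHS23] does occur, under a standard assumption, once some wires are silent. Table 1 compares the rates.

**Table 1:** Traces for $\mathsf{PI}\ge(1-\varepsilon)\mathsf{MI}$. The last three rows use the model of Section 2.2, with $\tau$ and $\beta$ fixed. With $d$ shares, the MI can be $\Theta(\gamma)^{2d}$.

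| Result | The evaluator is given | Traces |
|---|---|---|
| Fast regime of [MCHS23], fixed model class | labels | $\widetilde{\mathcal O}(1/(\varepsilon\,\mathsf{MI}))$ |
| Corollary 1 | design and all wire values | $\widetilde{\mathcal O}(s^2/(\varepsilon\gamma^2))$ |
| **Theorem 3** (admissible targets) | **traces only** | $\widetilde{\mathcal O}(s^2/(\varepsilon\gamma^8))$ |
| Theorem 4 (any $d\ge4$) | design and labels | $\Omega(1/(\varepsilon\gamma^8))$ |

Our results concern the *estimation* of the model. The output is a netlist with one template per wire, as used by soft analytical attacks [VGS14]. Computing exact posteriors or the MI from it may be expensive, as it is for an evaluator who knows everything, but requires no further measurement.

### 1.1 Related Works

Extrapolating the security of masking from the leakage of single shares was proposed in [DFS15]. It yields bounds rather than $(1\pm\varepsilon)$-approximations, and presupposes that the shares have been characterized. Profiling without masks has been studied experimentally, using mixture models and neural networks [LP07, LM19, BDMS22, MCLS23]. Side-channel reverse engineering [DLMV05, RR13] and blind attacks [LDL14, CR17] exploit a known cipher structure or leakage model. We are not aware of an earlier guarantee for an unknown masked circuit with unknown channels.

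In learning theory, hidden variables are usually identified from three conditionally independent views [AMR09], from a tree structure [MR06], or from proxies with known noise rates [HHS15]. Here each variable has a single view, its noise is unknown, and the graph is unknown and has cycles. We borrow the method of moments from this literature, and node-by-node reconstruction appears in [KM98]. The idea behind Theorem 5, hiding a parity in uninformative observations, comes from [KMR+94, MR06].

## 2 Background

**Notations.** Bits take values in $\{\pm1\}$, so a XOR is a product. For a set $S$ of indices, we write $W_S=\prod_{j\in S}W_j$, $t^S=\prod_{j\in S}t_j$ and $t^{-S}=1/t^S$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

### 2.1 Information Theoretic Metrics

Let $P$ be the true law of a target $Y$ and a trace $L$. Let $\hat P$ be a model that gives $Y$ the same law. The MI, the PI and the Hypothetical Information (HI) are

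$$\mathsf{MI}=\mathsf H(Y)+\mathbb E_P\log P(Y|L),\qquad \mathsf{PI}=\mathsf H(Y)+\mathbb E_P\log\hat P(Y|L),$$

$$\mathsf{HI}=\mathsf H(Y)+\mathbb E_{\hat P}\log\hat P(Y|L).$$

The HI is the mutual information of the model itself. Moreover,

$$\mathsf{MI}-\mathsf{PI}=\mathbb E_P\,\mathsf D_{\mathsf{KL}}\big(P(\cdot|L)\,\|\,\hat P(\cdot|L)\big).\tag{1}$$

### 2.2 Leaking Circuits

**Definition 1 (Circuit).** A *circuit* is a sequence $W=(W_1,\dots,W_s)$ of non-constant random bits, called wires, listed in execution order. Each wire is either a *source*, uniform and independent of the earlier wires, or a *gate*, that is, a function of at most two earlier wires. The circuit is *$\tau$-regular* if every assignment of at most four wires has probability $0$ or at least $\tau$. A wire is *idle* if it is independent of the collection of all other wires.

The sources comprise the masks and the shares of uniformly distributed inputs. Fixed keys are treated in Section 7. Depth and fan-out are unrestricted. We write

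$$m_j=\mathbb EW_j,\qquad \mu(S)=\mathbb E\prod_{j\in S}(W_j-m_j).$$

**Definition 2 (Leakage).** A *$(\beta,\gamma)$-leakage* of $W$ is a trace $L=(L_1,\dots,L_s)$ over a finite alphabet $\mathcal L$, with joint law

$$P(w,l)=\Pr(W=w)\prod_jK_j(l_j|w_j).\tag{2}$$

The channels satisfy $K_j\ge\beta$ everywhere. The statistical distance $\gamma_j$ between $K_j(\cdot|1)$ and $K_j(\cdot|-1)$ is at least $\gamma$ for every wire that is not idle.

The channels are otherwise arbitrary and may differ between wires. Samples of pure noise are modeled by idle wires, and repeated samples by copies. Note that $|\mathcal L|\le1/\beta$.

**Definition 3 (Admissible target).** A *target* is any function $Y=g(W)$. It is *admissible* if it is unchanged by every complementation of one or two wires that preserves the law of $W$.

For example, a value that can be computed from each of three disjoint sets of wires, such as three sharings, is admissible, because one of the sets is left untouched.

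Some restriction is unavoidable. Suppose that a source $r$ is used only to form $rv$, which is never used again. With binary symmetric channels, the law of the trace depends only on the product of the amplitudes of these two wires. It therefore does not determine how much $r$ leaks.

**Convention.** Put $\zeta=\tau\beta/2$. We write $x\lesssim y$ if $|x|\le\zeta^{-C}y$, and call $x$ *large* if $|x|\ge\zeta^C$. Given an error parameter $\xi$, we write $x\approx y$ if $x-y\lesssim\xi$. We always assume $\xi\le\zeta^{C_0}$ for a sufficiently big absolute constant $C_0$.

## 3 Model Errors Are Relative Errors

We first need a way to measure perturbations of (2). Let $\Lambda_j=2/(\gamma_j\sqrt\beta)$. Every function of $(w,l)$ has a unique expansion $\Psi(w,l)=\sum_Tc_T(l)\,w_T$, and we set

$$\|\Psi\|_*=\sum_T\Lambda^T\max_l|c_T(l)|,$$

with $0\cdot\infty=0$. Since $\Lambda_j\ge1$, this norm is submultiplicative and dominates the supremum norm.

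**Theorem 1.** *Let $P$ have the form (2), with $K_j\ge\beta$ and an arbitrary law for $W$. Let $Y$ be any target. Let $P_1=P\Psi_1$ and $P_2=P\Psi_2$ be probability laws that give $Y$ the same law as $P$ does, with $\|\Psi_k-1\|_*\le\rho\le c$. Denote by $I,I_1,I_2$ the mutual information between $Y$ and $L$ under $P,P_1,P_2$. Then*

$$|I_k-I|\le C\rho\,I,\qquad \mathbb E_{P_1}\mathsf D_{\mathsf{KL}}\big(P_1(\cdot|L)\,\|\,P_2(\cdot|L)\big)\le C\rho^2I.$$

The proof is in Appendix A. Intuitively, the effect of an error involving $W_j$ can be reproduced by a linear operation on $L_j$, of norm at most $\Lambda_j$. The cancellations that make the MI small therefore make the error small too.

**Corollary 1.** *Consider a known $\tau$-regular circuit with a $(\beta,\gamma)$-leakage in which all $\gamma_j\ge\gamma$, and let $\varepsilon,\delta\in(0,1)$. Given $N\ge\zeta^{-C}s^2\log(2s/\delta)/(\varepsilon\gamma^2)$ traces together with their wire values, the empirical channels achieve $\mathsf{PI}\ge(1-\varepsilon)\mathsf{MI}$ for all targets, with probability at least $1-\delta$.*

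*Proof.* Each value of each wire has probability at least $\tau$. Hoeffding's inequality gives $\hat K_j/K_j-1\lesssim\sqrt{\log(2s/\delta)/N}$ for all $j$. Passing to $\|\cdot\|_*$ costs a factor $1+\Lambda_j$. Apply Theorem 1 with $\Psi_1=1$ and $\Psi_2=\prod_j\hat K_j/K_j$, and use (1). □

## 4 Rigidity of Circuits

Without the wire values, the channels cannot be estimated directly. Joint moments of the trace only reveal the numbers $a^S\mu(S)$, where $a_j>0$ is an unknown amplitude of wire $j$. A second circuit $W'$, with moments $\mu'$ and amplitudes $t_ja_j$, explains them about equally well if

$$|t^S\mu'(S)-\mu(S)|\le\xi\quad\text{and}\quad|t^{-S}\mu(S)-\mu'(S)|\le\xi\qquad\text{for all }|S|\le4.\tag{3}$$

No bound on the positive numbers $t_j$ is assumed. The next result says that no choice of amplitudes can compensate for a wrong gate.

**Theorem 2.** *Let $W$ and $W'$ be circuits with $i$ wires, whose first $i-1$ wires have the same $\tau$-regular law. If (3) holds for some $t\in(0,\infty)^i$, then $W$ and $W'$ have exactly the same law.*

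Once the circuit is known, the amplitudes are determined too, up to the ambiguity anticipated in Definition 3.

**Proposition 1.** *Let $W$ be a $\tau$-regular circuit without idle wires, and suppose that (3) holds with $\mu'=\mu$. Then the wires can be partitioned into classes $J$ such that $t^J\approx1$, and such that complementing any two wires of one class preserves the law of $W$.*

Both statements are proven in Appendix B.

## 5 Convergence Rate of Blind Profiling

### 5.1 The Learning Algorithm

Let $\kappa_j$ be the law of $L_j$. For a wire that is not idle, write

$$K_j(\cdot|w)=\kappa_j+(w-m_j)\gamma_je_j,\qquad\|e_j\|_1=1.$$

Let $\mathbf 1_{L_j}\in\mathbb R^{\mathcal L}$ be the indicator vector of $L_j$. By (2), the central moment tensors of the trace are

$$M_S=\mathbb E\bigotimes_{j\in S}(\mathbf 1_{L_j}-\kappa_j)=\mu(S)\bigotimes_{j\in S}\gamma_je_j,\tag{4}$$

and they vanish if $S$ contains an idle wire. The algorithm uses the tolerance $\eta=\zeta^{C_1}\sqrt\varepsilon\,\gamma^4/s$, for a sufficiently big absolute constant $C_1$.

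1. **Moments.** Compute the empirical laws $\hat\kappa_j$ and the empirical central moment tensors $\hat M_S$ for $2\le|S|\le4$.

2. **Directions.** For each $j$, consider the tensors $\hat M_S$ with $j\in S$ and $|S|\le3$. If they all have $\ell_1$ norm at most $\eta$, declare $j$ an idle source and set it aside. Otherwise, take the fibre along coordinate $j$ with the greatest $\ell_1$ norm, and normalize it to get $\hat e_j$. Let $q_j\in\{\pm1\}^{\mathcal L}$ be a sign vector of $\hat e_j$, and put $\hat x(S)=\langle\hat M_S,\bigotimes_{j\in S}q_j\rangle$.

3. **Netlist.** Process the remaining wires in order. At wire $i$, try a source and every non-constant function of at most two earlier wires. Estimate the moments $\tilde\mu(S)$ of each candidate circuit by simulation. Keep any candidate for which some $\hat a\in[\gamma/2,1]^i$ satisfies
$$|\hat a^S\tilde\mu(S)-\hat x(S)|\le3\eta\qquad\text{for all }S\subseteq\{1,\dots,i\},\ 2\le|S|\le4.\tag{5}$$
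Each constraint confines $\hat a^S$ to an interval, so this is a linear program in $\log\hat a$.

4. **Templates.** Take $\hat a$ from the last program. Estimate the means $\hat m_j$ by simulation, and round them to $0$ when $|\hat m_j|\le\eta$. Output the netlist and the templates
$$\hat K_j(\cdot|w)=\hat\kappa_j+(w-\hat m_j)\hat a_j\hat e_j,$$
with $\hat K_j=\hat\kappa_j$ for idle wires.

Let $\hat W$ be the recovered circuit. The model for a target $g$ is

$$\hat P(y,l)=\sum_{w:\,g(w)=y}\Pr(\hat W=w)\prod_j\hat K_j(l_j|w_j).\tag{6}$$

A template whose amplitude is not identifiable may have negative entries. This does not affect (6) for admissible targets.

### 5.2 Main Result

**Theorem 3.** *Let $W$ be a $\tau$-regular circuit with $s$ wires and a $(\beta,\gamma)$-leakage, and let $\varepsilon,\delta\in(0,1)$. Give the algorithm the parameters $\tau,\beta,\gamma,\varepsilon,\delta$ and*

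$$N\ \ge\ \Big(\frac2{\tau\beta}\Big)^{C}\,\frac{s^2\log(2s/\delta)}{\varepsilon\,\gamma^8}$$

*independent unlabeled traces. It runs in time polynomial in $N$, and the following holds with probability at least $1-\delta$.*

1. *There are signs $\sigma_j$ such that $\hat W$ has exactly the law of $(\sigma_jW_j)_j$.*
2. *Identify the wires of $W$ and $\hat W$ through these signs. Simultaneously for all admissible targets, (6) is a probability law, and*
$$\mathsf{PI}\ge(1-\varepsilon)\,\mathsf{MI},\qquad|\mathsf{HI}-\mathsf{MI}|\le\sqrt\varepsilon\,\mathsf{MI}.$$
*The same inequalities hold when the trace is restricted to any subset of its samples.*

The proof is in Appendix C. The masking order matters only through the circuit size. Neither the MI nor the number of target values appears in $N$.

In particular, $\mathsf{HI}/(1-\sqrt\varepsilon)$ is an upper bound on the MI with high probability. The training information of [MCHS23], in comparison, bounds in expectation what a chosen model class can learn, with an additive gap.

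## 6 Tightness of the Bound and of the Assumptions

### 6.1 Order Four Is Necessary

The factor $1/(\varepsilon\gamma^8)$ cannot be improved, even with more knowledge.

**Theorem 4.** *Let $d\ge4$ and $\gamma,\varepsilon\le c$. There is a $2^{-4}$-regular circuit with $5d$ wires, an admissible target $Y$ equal to the XOR of $d$ shares, and two $(1/4,\gamma)$-leakages with the following property. Any learner that knows the circuit, receives traces labeled with $Y$, and achieves $\mathsf{PI}\ge(1-\varepsilon)\mathsf{MI}$ with probability $2/3$ under each leakage, needs $\Omega(1/(\varepsilon\gamma^8))$ traces.*

In this example $\mathsf{MI}=\Theta(\gamma)^{2d}$. So $1/\mathsf{MI}$ grows exponentially with $d$, while Theorem 3 needs $\widetilde{\mathcal O}(d^2/(\varepsilon\gamma^8))$ traces.

### 6.2 Silent Wires Make Profiling Hard

Regularity is needed for exact recovery: two circuits that differ only when an $n$-bit trigger fires cannot be told apart with $o(2^n)$ traces. The assumption that every wire leaks is needed for a computational reason.

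Call a wire *silent* if $\gamma_j=0$. The decisional Learning Parity with Noise (LPN) assumption concerns pairs $(r,r_Se)$. Here $S\subseteq\{1,\dots,n\}$ is a fixed uniform secret, $r\in\{\pm1\}^n$ is uniform, and $\Pr(e=-1)=1/8$. It states that no polynomial-time algorithm distinguishes such pairs from uniform ones.

**Theorem 5.** *Assume LPN. There is a distribution of circuits with $\mathcal O(n\log n)$ wires and an admissible target bit, which meet the assumptions of Theorem 3 with constant $\tau,\beta,\gamma$, except that $n+1$ wires are silent, and for which the following holds.*

1. *Given the design, an efficiently computable model achieves a PI of at least $0.45-o(1)$ bits.*
2. *Consider any polynomial-time learner that receives labeled traces and outputs an efficiently computable model. For every polynomial $q$, the probability that it achieves $\mathsf{PI}\ge1/q(n)$ is negligible.*

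Both theorems are proven in Appendix D.

## 7 Case Study and Practical Use

### 7.1 ISW Circuits

A masked circuit is *4-probing secure* if the law of any four wires does not depend on its unmasked inputs [ISW03]. For the standard construction, regularity then holds independently of the size and of the number of shares.

**Proposition 2.** *A 4-probing secure circuit built from uniformly shared inputs, affine gadgets (including refreshings) and ISW multiplications is $2^{-8}$-regular.*

*Proof.* Work over $\mathbb F_2$ and fix the unmasked inputs. We change variables gadget by gadget, so that the free variables stay uniform, the shares passed between gadgets are affine, and all wires have degree at most two. Affine gadgets need no change.

A multiplication of sharings $(a_i)$ and $(b_i)$ outputs

$$c_i=a_ib_i+\sum_{j>i}r_{ij}+\sum_{j<i}(r_{ji}+a_jb_i+a_ib_j).$$

For $i<d$, the share $c_i$ contains $r_{id}$ and no other $r_{kd}$. We may thus take $c_1,\dots,c_{d-1}$ as free variables in place of $r_{1d},\dots,r_{d-1,d}$, which become quadratic. The share $c_d$ is affine, because the unmasked product is fixed. The internal wires are sums of random bits and of products $a_ib_j$, so they have degree at most two.

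The indicator of an assignment of four wires then has degree at most $8$. By the minimum distance of Reed–Muller codes, its probability is $0$ or at least $2^{-8}$. By probing security, this probability does not depend on the inputs we fixed. □

### 7.2 Discussion on the Practical Use

The proof of Theorem 3 uses the traces only through their marginals on four samples. It tolerates an additional $\ell_1$ error of $\eta/128$ on these marginals, which has two consequences.

**Corollary 2 (No open sample is needed).** *Suppose that fixing the key changes the law of any four wires by at most $\eta/128$ in $\ell_1$ norm, as is the case for 4-probing secure circuits. Then Theorem 3 still holds if the profiling traces come from a device with a fixed unknown key, freshly shared in each execution.*

The metrics in the conclusion still refer to a uniform key. This is compatible with the impossibility of generic attacks [WOS14], since we assume a circuit structure and recover the wires only up to sign.

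**Corollary 3 (Weak couplings).** *Suppose that the true law is $P\Psi$, where $P$ satisfies the assumptions of Theorem 3, the law of $W$ is unchanged, and $\|\Psi-1\|_*\le\eta/128$. Then the conclusions of Theorem 3 hold for the full trace, with the MI and PI computed under $P\Psi$.*

*Proof.* The marginals move by at most $\eta/128$. In the last step of Appendix C, apply Theorem 1 with $\Psi_1=\Psi$. □

A coupling term of strength $\theta$ between two non-idle wires contributes at most $4\theta/(\beta\gamma^2)$ to the norm. Local independence therefore only needs to hold to inverse-polynomial accuracy. It remains an assumption, which our algorithm does not verify.

**Locating the shares.** Theorem 3 models all admissible targets, but does not say which one is a key bit. The netlist often does. Suppose that the sources split into masks and disjoint groups of shares, with XORs $x_1,\dots,x_n$, and that known wires carry an output $F(x)$. Suppose also that complementing any one or two of the $x_k$ changes $F(x)$ with probability at least $\theta$.

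A source is then a mask exactly when complementing it never changes the output. Two other sources belong to the same group exactly when complementing both never changes the output. Since $\hat W$ and $W$ have the same law up to signs, they have the same sources and compute the same functions up to signs. Hence $\mathcal O(s^2\log(s/\delta)/\theta)$ simulations of $\hat W$ reveal the groups with probability $1-\delta$, without further traces.

## 8 Concluding Remarks

For regular circuits with noisy wire-by-wire leakage, the cost of profiling is decoupled from the security level. Hiding the masks raises the dependence on the noise from $\gamma^{-2}$ to $\gamma^{-8}$. Hiding the design and the key as well does not raise this exponent further. In this model, security claims cannot rest on the difficulty of model estimation, whereas silent wires can make it hard.

We have not optimized the exponent of $\tau\beta$, and we report no experiments. Our model also excludes samples that aggregate many wires, such as Hamming weights of words or the consumption of parallel hardware. Determining which aggregated leakages still allow blind profiling is a natural next problem.

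## A Proofs of Section 3

Write $K(l|w)=\prod_jK_j(l_j|w_j)$. For a signed measure $\nu$ on the wires, put $F_\nu(l)=\sum_w\nu(w)K(l|w)$.

**Lemma 1.** *Let $G=F_\omega$ for a nonzero measure $\omega\ge0$, and let $\|F\|_G^2=\sum_lF(l)^2/G(l)$. For all $\nu$ and $\Psi$,*

$$\Big\|\sum_w\nu(w)K(\cdot|w)\Psi(w,\cdot)\Big\|_G\le\|\Psi\|_*\,\|F_\nu\|_G.$$

*Proof.* Fix $j$ with $\gamma_j>0$, and $b\in\{\pm1\}$. Let $E=\{z:K_j(z|b)>K_j(z|-b)\}$ and $h=(\mathbf 1_E-K_j(E|-b))/\gamma_j$. Then $|h|\le1/\gamma_j$ and $\sum_zh(z)K_j(z|w)=\mathbf 1_{w=b}$. Writing $l_{-j}$ for the other samples, we get

$$F_{\nu\mathbf 1_{w_j=b}}(l)=K_j(l_j|b)\sum_zh(z)F_\nu(z,l_{-j}).$$

Let $\bar G(l_{-j})=\sum_zG(z,l_{-j})$. By Cauchy–Schwarz, the square of the last sum is at most

$$\gamma_j^{-2}\,\bar G(l_{-j})\sum_z\frac{F_\nu(z,l_{-j})^2}{G(z,l_{-j})}.$$

Moreover $G\ge\beta\bar G$, so $\sum_{l_j}K_j(l_j|b)^2/G(l)\le1/(\beta\bar G(l_{-j}))$. Summing over $l_{-j}$ gives

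$$\|F_{\nu\mathbf 1_{w_j=b}}\|_G\le\frac{\|F_\nu\|_G}{\gamma_j\sqrt\beta}.$$

Hence $\|F_{\nu w_j}\|_G\le\Lambda_j\|F_\nu\|_G$, and by iteration $\|F_{\nu w_T}\|_G\le\Lambda^T\|F_\nu\|_G$. It remains to expand $\Psi$ and apply the triangle inequality. □

*Proof of Theorem 1.* Let $\pi$ be the law of $Y$ and $p$ that of $W$. Put

$$x=P(y|l)/\pi(y),\qquad x_k=P_k(y|l)/\pi(y),\qquad r_k=P_k(l)/P(l).$$

Since $|\Psi_k-1|\le\rho$, we have $|r_k-1|\le\rho$ and $|x_k-x|\le3\rho x$.

Let $\langle\cdot\rangle$ denote the average under $\pi(y)P(l)$, and let $\varphi(x)=x\log x-x+1$. Then $I=\langle\varphi(x)\rangle$ and $I_k=\langle r_k\varphi(x_k)\rangle$. We use the standard inequality $(x-1)^2/(x+1)\le2\varphi(x)$.

For each $y$, apply Lemma 1 to $\Psi_k-1$, with

$$\nu=\big(\mathbf 1_{g=y}/\pi(y)-1\big)p,\qquad\omega=\big(\mathbf 1_{g=y}/\pi(y)+1\big)p.$$

Here $F_\nu=P(l)(x-1)$ and $G=P(l)(x+1)$. The function bounded by the lemma is

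$$P_k(l)(x_k-1)-P(l)(x-1)=P(l)\big[r_k(x_k-x)+(r_k-1)(x-1)\big].$$

Averaging over $y$ and using the triangle inequality, we obtain

$$\Big\langle\frac{(x_k-x)^2}{x+1}\Big\rangle\le\Big(\frac{2\rho}{1-\rho}\Big)^2\Big\langle\frac{(x-1)^2}{x+1}\Big\rangle\le C\rho^2I.$$

Where $x>1/2$, we have $x+1<3x$. Where $x\le1/2$, we have $(x_k-x)^2/x\le9\rho^2x\le C\rho^2\varphi(x)$. Therefore

$$\big\langle(x_k-x)^2/x\big\rangle\le C\rho^2I.\tag{7}$$

The KL divergence is at most the $\chi^2$ divergence. The expected divergence in the theorem is thus at most $\langle r_1(x_1-x_2)^2/x_2\rangle$, which is at most $C\rho^2I$ by (7).

For the other claim, Taylor's formula gives

$$|\varphi(x_k)-\varphi(x)|\le|\log x|\,|x_k-x|+C(x_k-x)^2/x.$$

The second term is controlled by (7). For $x\in[1/2,2]$ we have $x\log^2x\le C\varphi(x)$, so the first term contributes at most $C\rho I$, by Cauchy–Schwarz and (7). Elsewhere it is at most $3\rho x|\log x|\le C\rho\,\varphi(x)$. Together with $|r_k-1|\le\rho$, this gives $|I_k-I|\le C\rho I$. □

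## B Proofs of Section 4

### B.1 A Normal Form for Gates

Without changing the law of the circuit, each gate $W_i$ can be given one of three forms.

- **Copy:** $W_i=\pm W_u$, where $u$ is the earliest such wire. In particular, $u$ is not a copy.
- **XOR:** $W_i=\pm W_uW_v$, where $(W_u,W_v)$ takes all four values.
- **AND:** $W_i=b_i$ exactly when $W_u=b_u$ and $W_v=b_v$, for some signs $b_i,b_u,b_v$.

We use the first form whenever it is possible. The list is exhaustive, because a product of two wires that jointly take three values has the third form.

The *scope* of a gate consists of the gate and its parents. Scopes of copies and XORs are *parity scopes*: on such a scope $R$, the product $W_R$ is constant. A wire in no scope is an idle source.

**Lemma 2.** *Consider a gate $i$ whose parents $u,v$ lie in a $\tau$-regular circuit.*

1. *For a parity scope $R$, the moment $\mu(R)$ is large.*
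2. *For an AND, both $\mu(ui)$ and $\mu(vi)$ are large, and so is at least one of $\mu(uv)$ and $\mu(uvi)$.*
3. *If $W_i=W_uW_v$, then $\mu(uvi)\,m_i=(1-m_i^2)\mu(uv)+\mu(ui)\mu(vi)$.*

*Proof.* For a copy, $|\mu(R)|=\operatorname{Var}W_u\ge2\tau$.

For $W_i=W_uW_v$, we have $\mu(uv)=m_i-m_um_v$, and symmetrically for the other pairs. Also

$$\mu(uvi)=1-m_u^2-m_v^2-m_i^2+2m_um_vm_i.$$

Item 3 follows by expansion. The last expression is the determinant of the Gram matrix of $(1,W_u,W_v)$. For a XOR, the law of $(W_u,W_v)$ dominates $4\tau$ times the uniform law, so this determinant is at least $(4\tau)^3$.

For an AND, let $A,B$ be the indicators of $W_u=b_u$ and $W_v=b_v$. Let $p,q,r$ be the means of $A,B,AB$. Then $\operatorname{Cov}(A,AB)=r(1-p)\ge\tau^2$, and likewise for $B$. Finally,

$$\mathbb E[(A-p)(B-q)(AB-r)]+r\operatorname{Cov}(A,B)=r(1-p)(1-q)\ge\tau^3.\qquad\square$$

In particular, every wire lying in a scope belongs to a set of two or three wires with a large moment, and is not idle.

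### B.2 Rescalings of a Fixed Circuit

**Lemma 3.** *Let $W$ be $\tau$-regular, and let (3) hold with $\mu'=\mu$. Then:*

1. *$t^R\approx1$ for every parity scope $R$, and $t_j\approx1$ for every wire in an AND scope;*
2. *$t_j^{\pm1}m_j\approx m_j$ for every $j$;*
3. *$t^S\,\mathbb EW_S\approx\mathbb EW_S$ whenever $|S|\le4$.*

*Proof.* If $\mu(S)$ is large, then (3) gives $t^S\approx1$. This settles parity scopes. For any scope $R=\{u,v,i\}$, we have the identities

$$t_i^2=\frac{(t_ut_i)(t_vt_i)}{t_ut_v},\qquad t_i=\frac{(t_ut_i)(t_vt_i)}{t^R},\qquad t_i=\frac{t^R}{t_ut_v}.\tag{8}$$

For an AND, Lemma 2 and one of the first two identities give $t_i\approx1$. Then $t_u\approx1$ and $t_v\approx1$ follow.

Item 2 is clear for sources, where $m_j=0$, and for AND gates. For a XOR, we may assume $W_i=W_uW_v$. The last two identities in (8), together with (3) and $t^R\approx1$, give

$$t_i^{\pm1}\mu(uv)\approx\mu(uv),\qquad t_i^{\pm1}\mu(ui)\mu(vi)\approx\mu(ui)\mu(vi).$$

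We conclude by item 3 of Lemma 2, dividing by the large number $\mu(uvi)$. For a copy of $u$, we use $t_i=t^R/t_u$ and the claim for $u$. Since $u$ is not a copy, errors do not accumulate along the circuit.

Item 3 follows from the expansion

$$t^S\,\mathbb EW_S=\sum_{T\subseteq S}t^T\mu(T)\prod_{j\in S\setminus T}t_jm_j,$$

in which each factor is close to its bounded counterpart without $t$. □

*Proof of Proposition 1.* Each wire lying in an AND scope forms its own class. Two other wires are in the same class if they lie in exactly the same scopes.

Complementing two wires of one class preserves every gate equation. Since $W$ is uniform over the solutions of these equations, its law is preserved.

Call a set $A$ *neutral* if $t^A\approx1$. Classes of the first kind are neutral by Lemma 3. Any other class lies in a parity scope $R$, which is neutral and is a union of at most three classes.

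We claim that any two classes in $R$ are separated by a neutral union of classes of $R$. If one of them lies in an AND scope, take that class. Otherwise, some parity scope $R'$ contains exactly one of them. The product $W_{R\triangle R'}$ is constant and involves at most four wires, so $R\triangle R'$ is neutral by item 3 of Lemma 3. Hence

$$(t^{R\cap R'})^2=t^Rt^{R'}/t^{R\triangle R'}\approx1,$$

and we take $R\cap R'$.

If $R$ has several classes, a separating set or its complement in $R$ is a single class, which is therefore neutral. If two classes remain, a set separating them shows that one of them is neutral. The last class is neutral because $R$ is. □

### B.3 Proof of Theorem 2

Realize $W_i$ and $W_i'$ over the same first $i-1$ wires, called the prefix, and put all gates in normal form. Let $f=W_i-\mathbb EW_i$ and $f'=W_i'-\mathbb EW_i'$.

Lemma 3 applies to the prefix. Expanding as in the proof of its item 3, we get, for every set $S$ of at most three prefix wires,

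$$t_it^S\,\mathbb E[f'W_S]\approx\mathbb E[fW_S].\tag{9}$$

The hypotheses are symmetric under exchanging the circuits and inverting $t$. So each conclusion below also holds with $f$ and $f'$ exchanged.

If $u$ is a parent of the gate $W_i$, define its *witness* to be $S=\{u\}$ for a copy or an AND, and $S=\{u,v\}$ for a XOR. Then $\mathbb E[fW_S]$ is large. Indeed, it equals $\mu(ui)$ in the first case and $\pm\operatorname{Var}W_i$ in the second.

**Step 1: sources.** If $W_i'$ is a source, the left side of (9) always vanishes. There is then no witness, so $W_i$ is a source too. We may thus assume that both are gates.

Call a prefix wire *used* if it lies in a scope of the prefix. An unused wire is uniform and independent of the rest of the prefix.

**Step 2: every used parent $u$ has $t_u\approx1$.** If $u$ lies in an AND scope of the prefix, this is Lemma 3. Otherwise, $u$ lies in a parity scope $R$ of the prefix. Let $S$ be its witness.

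We have $S\cap R=\{u\}$. Indeed, if both parents of a XOR lay in $R$, that gate would be constant or a copy. So $T=S\triangle R$ has at most three elements, and $W_T=\pm W_S$.

Apply (9) to $S$ and to $T$. Since $\mathbb E[fW_S]$ is large, we get $t^S/t^T\approx1$. As $t^S/t^T=t_u^2/t^R$ and $t^R\approx1$, the claim follows.

**Step 3: both gates have the same set $U$ of unused parents.** Let $u$ be an unused parent of $W_i$, with witness $S$. If $u$ were not a parent of $W_i'$, independence would give $\mathbb E[f'W_S]=0$. This contradicts (9).

**Step 4: comparison of signs.** Write $f=\sum_{A\subseteq U}W_Af_A$, where $f_A$ depends only on the used parents of $W_i$. Expand $f'$ in the same way. Every value of every $f_A$ is zero or large, as the following cases show.

- If $U=\emptyset$, then $|f|\ge2\tau$.
- If $U=\{u\}$ and the gate is a copy or a XOR, then $f_\emptyset=0$ and $|f_u|=1$.
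- If $U=\{u\}$ and the gate is an AND, let $B$ be the indicator of $W_v=b_v$. Then $f_u=b_ib_uB$ and $f_\emptyset=b_i(B-\mathbb EB)$.
- If $|U|=2$, each $f_A$ is a constant in $\{0,\pm\frac12,\pm1\}$.

Fix $A$ and put $\lambda=t_it^A>0$. Let $h$ be either $f_A$ or $f_A'$. It is a bounded combination of monomials $W_S$ in the used parents of one gate, and $t^S\approx1$ by Step 2. Applying (9) to the sets $A\cup S$ gives

$$\lambda\,\mathbb E[f_A'h]\approx\mathbb E[f_Ah].$$

If $f_A'=0$, then $\mathbb Ef_A^2\approx0$, which forces $f_A=0$. Otherwise $\mathbb Ef_A'^2$ is large, and the choice $h=f_A'$ shows that $\lambda\lesssim1$. Combining the two choices of $h$ then yields

$$\mathbb E(f_A-\lambda f_A')^2\approx0.$$

The function $f_A-\lambda f_A'$ depends on at most four prefix wires. By regularity, its square is $\lesssim\xi$ at every point of the support. So wherever $f_A\ne0$, the function $f_A'$ has the same sign. By symmetry, $\operatorname{sign}f_A=\operatorname{sign}f_A'$ almost surely.

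**Step 5: these signs determine the gate.** If $U=\emptyset$, then $W_i=\operatorname{sign}f$. If $U=\{u\}$, then $W_i=W_u\operatorname{sign}f_u$ where $f_u\ne0$, and $W_i=\operatorname{sign}f_\emptyset$ elsewhere.

If $U=\{u,v\}$, the signs of $(f_u,f_v,f_{uv})$ are $(0,0,\pm1)$ for the two XORs and $(b_ib_u,\,b_ib_v,\,b_ib_ub_v)$ for the eight ANDs. These ten patterns are distinct.

In every case, $W_i=W_i'$ almost surely. □

## C Proofs of Section 5

*Proof of Theorem 3.* Put $\xi=80\eta/\gamma^4=80\zeta^{C_1}\sqrt\varepsilon/s$.

**Sampling.** The empirical law of at most four samples has expected $\ell_1$ error at most $\sqrt{|\mathcal L|^4/N}$. By McDiarmid's inequality and a union bound, all these errors are at most $\eta/128$, with probability $1-\delta/2$, for the stated $N$.

We only use that they are at most $\eta/64$. Each $M_S$ is a signed sum of at most $16$ products of at most four marginals. Hence $\|\hat M_S-M_S\|_1\le\eta$ and $\|\hat\kappa_j-\kappa_j\|_1\le\eta$.

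There are $\mathcal O(s^3)$ candidates in total, and we simulate each one $\mathcal O(\eta^{-2}\log(2s/\delta))$ times. With probability $1-\delta/2$, all simulated means and moments are accurate to $\eta$. This also detects constant candidates, because a non-constant gate over a regular prefix takes each value with probability at least $\tau$. We assume these events from now on.

**Directions.** Idle wires are declared idle, since their tensors vanish. Let $j$ be any other wire. By Lemma 2 and (4), some $M_S$ with $j\in S$ and $|S|\le3$ has norm at least $\zeta^C\gamma^3$, so $j$ is retained.

That tensor has at most $\beta^{-2}$ fibres along $j$. The selected fibre therefore has norm at least $\zeta^C\gamma^3$. It is within $\eta$ of a multiple of $e_j$, so $\|\hat e_j-\sigma_je_j\|_1\lesssim\xi$ for some sign $\sigma_j$.

Rename $\sigma_jW_j$ as $W_j$, and put $a_j=\gamma_j\langle q_j,e_j\rangle$. Since $\langle q_j,\hat e_j\rangle=1$, we get

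$$a_j/\gamma_j\approx1,\qquad a_j\in[\gamma/2,1],\qquad|\hat x(S)-a^S\mu(S)|\le\eta.$$

**Netlist.** In normal form, the retained wires form a circuit. Suppose that the recovered prefix has the true law. The true next wire, with $\hat a=a$, satisfies (5) with $2\eta$ in place of $3\eta$. So some candidate is accepted, and the slack allows the linear programs to be solved in finite precision.

Any accepted candidate, with moments $\mu'$, satisfies

$$|\hat a^S\mu'(S)-a^S\mu(S)|\le5\eta.$$

Both $a^S$ and $\hat a^S$ are at least $\gamma^4/16$. Dividing by either one gives (3), with $t_j=\hat a_j/a_j$. By Theorem 2, the candidate has the true law. Item 1 follows by induction.

**Templates.** Apply Proposition 1 to the final $t$. For $j$ in a class $J$, put $\tilde a_j=a_j(t^J)^{1/|J|}$. Then $\tilde a_j/\gamma_j\approx1$ and $\tilde a^J=\hat a^J$. Let $\tilde K_j$ be $\hat K_j$ with $\hat a_j$ replaced by $\tilde a_j$.

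This replacement does not change (6) for an admissible target. To see this, let $|J|\ge2$. The law of $W$ and the target are invariant under complementing an even number of wires of $J$. In particular $m_j=0$, and hence $\hat m_j=0$, for $j\in J$. Averaging over these complementations turns the factor $\prod_{j\in J}\hat K_j$ of (6) into

$$\prod_{j\in J}\hat\kappa_j(l_j)+w_J\,\hat a^J\prod_{j\in J}\hat e_j(l_j),$$

which depends on the amplitudes only through $\hat a^J$.

Next, we have entrywise

$$\tilde K_j-K_j=(\hat\kappa_j-\kappa_j)+(m_j-\hat m_j)\gamma_je_j+(w-\hat m_j)(\tilde a_j\hat e_j-\gamma_je_j)\ \lesssim\ \gamma_j\xi.$$

So $\tilde K_j$ is positive. It is a channel, because the fibres of a central moment tensor sum to zero. Its ratio to the true channel, $\psi_j=\tilde K_j/K_j$, satisfies

$$\|\psi_j-1\|_*\le(1+\Lambda_j)\max|\psi_j-1|\lesssim\xi.$$

For an idle wire, put $\psi_j=\hat\kappa_j/\kappa_j$. It does not depend on $w$, so it obeys the same bound. An admissible target ignores such a wire, and averaging $K_j\psi_j$ over $w_j$ gives $\hat\kappa_j$.

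**Putting the steps together.** Let $\Psi_2=\prod_j\psi_j$. Then $P\Psi_2$ is a probability law, its marginal on $(Y,L)$ is (6), and it gives $Y$ its true law. By submultiplicativity,

$$\|\Psi_2-1\|_*\lesssim s\xi=80\zeta^{C_1}\sqrt\varepsilon.$$

For $C_1$ big enough, Theorem 1 with $\Psi_1=1$, together with (1), gives item 2. For a subset of the samples, give the omitted wires constant channels and drop their factors $\psi_j$. □

## D Proofs of Section 6

*Proof of Theorem 4.* The circuit has $d$ independent blocks $(x,r,xr,r',xr')$, where $x,r,r'$ are sources. Let $Y$ be the product of the $d$ wires $x$. Any four wires are uniform on an affine subspace, so the circuit is $2^{-4}$-regular. A symmetry that complements an $x$ must complement at least three wires, so $Y$ is admissible.

Samples are bits with $\mathbb E[L_j|W]=a_jW_j$. Let $u=20\sqrt\varepsilon\le1$. All amplitudes equal $\gamma$, with the following exceptions in the first block:

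- in leakage $0$, the wires $r$ and $r'$ have amplitude $(1+u)\gamma$;
- in leakage $1$, the wire $x$ has amplitude $(1+u)\gamma$.

Within a block, put $z=a_xl_x$ and $z'=a_ra_{xr}l_rl_{xr}$, and define $z''$ likewise from $r'$. The density of $(Y,L)$ with respect to the uniform law is $\prod_kA_k+y\prod_kB_k$, where in each block

$$A=1+zz'+zz''+z'z'',\qquad B=z+z'+z''+zz'z''.$$

The terms $zz'$ and $zz''$ agree in the two leakages. Using superscripts for the leakage, we find

$$A_1^1-A_1^0=\mathcal O(u\gamma^4),\qquad B_1^1-B_1^0=u\gamma l_x+\mathcal O(u\gamma^2).$$

Also $A_k^0=1+\mathcal O(\gamma^3)$ and $B_k^0=\gamma l_x+\mathcal O(\gamma^2)$. For small $\gamma$, the density under leakage $0$ is at least $\frac12\prod_kA_k^0$, and each $A_k$ has mean $1$. The $\chi^2$ divergence between the two laws of $(Y,L)$ is therefore at most

$$Cu^2\gamma^8+Cu^2\gamma^2(2\gamma^2)^{d-1}=\mathcal O(\varepsilon\gamma^8),$$

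since $d\ge4$. Distinguishing them with advantage $1/3$ needs $\Omega(1/(\varepsilon\gamma^8))$ traces.

It remains to show that no model is good for both leakages. Let $b^0,b^1$ be the two values of the bias $\mathbb E[Y|L]=\prod_kB_k/A_k$. Pointwise,

$$b^1/b^0=1+u(1+\mathcal O(\gamma))\in[1+u/2,\,3].$$

Suppose that a model with bias $\hat b$ is good for leakage $k$. Pinsker's inequality, (1) and $\mathsf{MI}\le\mathbb E_k(b^k)^2$ give

$$\mathbb E_k(b^k-\hat b)^2\le2\varepsilon\,\mathbb E_k(b^k)^2.$$

The two laws of $L$ are within a factor $2$ of each other. In the $L^2$ norm of leakage $0$, a model good for both would thus imply

$$\|b^1-b^0\|\le\big(\sqrt{2\varepsilon}+\sqrt{72\varepsilon}\big)\|b^0\|<\tfrac u2\|b^0\|,$$

which contradicts the pointwise bound. A successful learner therefore distinguishes the leakages. □

*Proof of Theorem 5.* Draw $S\subseteq\{1,\dots,n\}$ uniformly. The circuit has sources $r_1,\dots,r_n$, each followed by $\lceil C\log n\rceil$ copies, and a source $c_0=Y$. It computes $c_i=c_{i-1}r_i$ for $i\in S$ and $c_i=c_{i-1}$ otherwise. Its last wire is $z=c_n=Yr_S$, so it produces a Boolean sharing of $Y$.

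The wires $c_0,\dots,c_n$ emit uniform bits. The others leak through binary symmetric channels with crossover probability $1/8$. As before, the circuit is $2^{-4}$-regular. A symmetry that complements $Y$ involves at least three wires, so $Y$ is admissible.

Majority votes recover all of $r$ with probability $1-1/n$. Given $S$, the product $L_zr_S$ then predicts $Y$ with error probability at most $1/8+1/n$. The model assigning probability $7/8$ to this prediction achieves a PI of $1-h_2(1/8)-o(1)\ge0.45-o(1)$ bits, where $h_2$ is the binary entropy.

Conversely, turn each challenge pair $(r,b)$ into a labeled trace: draw $Y$ uniformly, set $L_z=Yb$, and simulate the other samples from $r$. LPN pairs yield exactly the traces of the device. Uniform pairs yield traces independent of $Y$.

Run the learner on these traces, and let $\hat b(l)\in[-1,1]$ be the bias of its model. We have

$$\mathsf{PI}=\mathbb E\log\big(1+Y\hat b(L)\big)\le\mathbb E[Y\hat b(L)].$$

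The right side can be estimated to any inverse-polynomial accuracy from fresh pairs, and it is zero for uniform pairs. A learner contradicting item 2 would therefore break LPN. □
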